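# A Sequential Construction of Dual Certificates for Compressive Off-the-Grid Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse measures can be estimated from a few random features by solving a Lasso problem over measures. Poon, Keriven and Peyré showed that a nondegenerate dual certificate for this problem exists, for arbitrary signs, once the number of features is proportional to the sparsity up to logarithms. Their proof is an infinite dimensional golfing scheme followed by a least squares correction. We give a shorter proof which needs neither. One pass of a damped Kaczmarz iteration nearly interpolates any fixed target, and its fluctuations form a single martingale. A convex combination of such near-interpolants is an exact certificate. The only probabilistic tool is Freedman's inequality, and the resulting sampling bound contains no product of logarithms.

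## 1. Introduction

### 1.1 Recovering Sparse Measures from Random Features

Let $\mu_0=\sum_{i=1}^s A_i\delta_{x_i}$ be a real measure on a $d$-dimensional domain $\mathcal X$, with signs $\sigma_i=\operatorname{sign}(A_i)$. One observes noisy values $y_k$ of
$$(\Phi\mu_0)_k=\int_{\mathcal X}\varphi_{\omega_k}\,\mathrm d\mu_0,\qquad k=1,\dots,m,$$
where the $\varphi_\omega:\mathcal X\to\mathbb C$ are smooth and $\omega_1,\dots,\omega_m$ are i.i.d. The BLASSO (De Castro and Gamboa, 2012) estimates $\mu_0$ by minimizing
$$\tfrac12\|\Phi\mu-y\|_{\mathcal H}^2+\lambda|\mu|(\mathcal X).$$
Here $\mathcal H$ is $\mathbb C^m$ with the real inner product $\frac1m\operatorname{Re}\sum_k\bar p_ky_k$, so that
$$\Phi^*p=\frac1m\sum_{k=1}^m\operatorname{Re}(\bar p_k\varphi_{\omega_k}).$$
Stable recovery follows from the existence of a *dual certificate*: a function $\Phi^*p$ which equals $\sigma_i$ at $x_i$ and stays quantitatively inside $(-1,1)$ elsewhere.

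### 1.2 Previous Works

Certificates for separated spikes go back to Candès and Fernandez-Granda (2014). Tang et al. (2013) treated randomly subsampled Fourier measurements, assuming random signs. Theorem 7 of Poon, Keriven and Peyré (2018), a paper we refer to as [PKP], covers general features and arbitrary signs. Its journal version (Poon et al., 2023) extends the setting to the Fisher metric, which we do not consider. We know of no other proof of this theorem, and both versions rest on the golfing scheme of Gross (2011) and Candès and Plan (2011).

In [PKP], the sample is cut into blocks of different sizes. Each block undergoes three tests, with three schedules of thresholds. Failed blocks are discarded, and the number of failures is controlled by a separate argument. The output is then corrected by inverting an empirical Gram matrix.

In low-rank recovery, golfing has recently been refined through decreasing block sizes (Huang and Li, 2026) and replaced by U-statistics analysed through random blocks (Yan et al., 2026). Exact certificates are obtained there by a final linear correction (Fuchs et al., 2021; Yan et al., 2026).

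The closest antecedent of our method is a remark of Gross (2011). He suggests fixing one coefficient at a time so as to minimize the Euclidean distance to the target, points to martingale inequalities, and leaves the analysis open. Our update is a damped form of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Its step size is of the type used in normalized and clipped gradient descent (Zhang et al., 2020).

### 1.3 Contributions

We prove Theorem 7 of [PKP] under a weaker sampling condition (Theorem 4). Remark 6 explains the adjustments that its printed statement requires. The proof rests on two observations.

- With a suitable step size, a one-sample-at-a-time iteration makes the interpolation residual exponentially small, while its coefficients obey the same deterministic bounds as in plain Monte Carlo sampling. This removes the blocks, the tests and the discarding.
- The constraints on a certificate are convex, so it suffices to approach a few targets surrounding the desired one. This elementary device removes the empirical Gram matrix and the correction.

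The analysis of the limit certificate and the use of nets follow [PKP]. We reprove what we need, and no result of that paper is used in the proof.

## 2. Dual Certificates

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a complex matrix, $\|H\|^2=\|\operatorname{Re}H\|^2+\|\operatorname{Im}H\|^2$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum, and $\nabla^0f=f$.

The domain $\mathcal X$ is a compact subset of a ball of radius $B_{\mathcal X}$ in $\mathbb R^d$, or the torus $\mathbb T^d$ with $B_{\mathcal X}=\sqrt d/2$. Separation is measured by a norm $\|\cdot\|_{\rm sep}$, scaled so that $\|\cdot\|\le d\|\cdot\|_{\rm sep}$, as all $\ell^p$ norms are. The spikes satisfy $\|x_i-x_j\|_{\rm sep}\ge\Delta\ge2\varepsilon_{\rm near}$ for $i\ne j$. As in [PKP], the domain is made up of the balls
$$\mathcal X_i^{\rm near}=\{x\;;\;\|x-x_i\|_{\rm sep}\le\varepsilon_{\rm near}\}\subset\mathcal X$$
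and of a far region, which we take closed:
$$\mathcal X^{\rm far}=\{x\in\mathcal X\;;\;\min_i\|x-x_i\|_{\rm sep}\ge\varepsilon_{\rm near}\}.$$

The recovery theorem [PKP, Theorem 1] asks for neighbourhoods $U_i$ of the $x_i$ and a function $\eta=\Phi^*p$ such that

- (i) $\eta(x_i)=\sigma_i$ for all $i$;
- (ii) $|\eta(x)|\le1-C_a\|x-x_i\|^2$ on $U_i$;
- (iii) $|\eta(x)|<1-C_b$ outside $\bigcup_iU_i$.

These conditions follow from the property below, which is what the golfing scheme produces.

**Definition 1.** *A function $\eta$ is $(\varepsilon,\lambda)$-nondegenerate if $|\eta|<1-\varepsilon$ on $\mathcal X^{\rm far}$ and, for all $i$,*
$$\eta(x_i)=\sigma_i,\qquad\nabla\eta(x_i)=0,\qquad-\sigma_i\nabla^2\eta\succeq\lambda\,\mathrm{Id}\ \text{ on }\mathcal X_i^{\rm near}.$$

**Lemma 2.** *Such a function satisfies*
$$-(1-\varepsilon)<\sigma_i\eta(x)\le1-\tfrac\lambda2\|x-x_i\|^2\qquad\text{on }\mathcal X_i^{\rm near}.\tag{1}$$
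*Hence (i)–(iii) hold with $C_a=\lambda/2$, $C_b=\varepsilon$ and $U_i=\{x\in\mathcal X_i^{\rm near}\,;\,\lambda\|x-x_i\|^2\le2\varepsilon\}$.*

The proof is in Appendix A.

## 3. Main Contributions

### 3.1 Acceptable kernels

The hypotheses concern the limit kernel $K(x,x')=\mathbb E\operatorname{Re}\big(\overline{\varphi_\omega(x)}\varphi_\omega(x')\big)$. They are those of [PKP, Table 1 and (31)–(34)]. Subscripts $1,2$ indicate the variable being differentiated, and $\|\nabla_1\nabla_2^2K\|=\sup_{\|t\|\le1}\|\sum_jt_j\partial_{1,j}\nabla_2^2K\|$.

**Definition 3 (Acceptable kernel).** *The kernel $K$ is acceptable for $s_{\max}$ spikes if it obeys the following bounds, with $v,\lambda_1>0$.*

| $\lVert x-x'\rVert_{\rm sep}$ | Bounds at $(x,x')$ |
|---|---|
| $=0$ | $K=1$, $\ \lvert\partial_{1,j}K\rvert\le a_1$, $\ \partial_{1,j}\partial_{2,j}K\ge v$, $\ \lvert\partial_{1,j}\partial_{2,l}K\rvert\le a_2$ for $j\ne l$ |
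| $\le\varepsilon_{\rm near}$ | $\lambda_1\mathrm{Id}\preceq-\nabla_2^2K\preceq b_2\mathrm{Id}$, $\ \lVert\nabla_1\nabla_2^2K\rVert\le b_3$ |
| $\ge\varepsilon_{\rm near}$ | $\lvert K\rvert\le c_0$, $\ \lVert\nabla_1K\rVert\le c_1$ |
| $\ge\Delta/2$ | $\lvert K\rvert\le\frac{e_0}{s_{\max}}$, $\ \lVert\nabla_1K\rVert\le\frac{e_1}{s_{\max}}$, $\ \lVert\nabla_2^2K\rVert\le\frac{e_2}{s_{\max}}$, $\ \lVert\nabla_1\nabla_2^2K\rVert\le\frac{e_3}{s_{\max}}$ |
| $\ge\Delta$ | $\lvert K\rvert\le\frac{h_0}{s_{\max}}$, $\ \lvert\partial_{1,j}K\rvert\le\frac{h_1}{s_{\max}}$, $\ \lVert\partial_{1,j}\nabla_2K\rVert_1\le\frac{h_2}{s_{\max}}$ |

*Moreover, with $\nu=(a_1+h_1)/\sqrt v$, there must exist $\delta,\delta'<1$ such that*
$$\frac{da_2+h_2}{v}\le\delta,\qquad h_0+\frac{d\nu^2}{1-\delta}\le\delta',\qquad\max\Big\{\delta+\nu,\ \delta'+d\nu\Big(1-\frac\nu{1-\delta}\Big)\Big\}\le\frac12,\tag{2}$$
*and, with $g=\frac{\nu\sqrt{d/v}}{(1-\delta)(1-\delta')}$,*
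$$\varepsilon_\eta:=1-\frac{c_0+e_0}{1-\delta'}-g(c_1+e_1)>0,\qquad\lambda_\eta:=\frac{(1-2\delta')\lambda_1-e_2}{1-\delta'}-g(b_3+e_3)>0.\tag{3}$$

### 3.2 Main result

The features are $\mathscr C^2$, with $\|\nabla^r\varphi_\omega\|\le L_r$ for $r=0,1,2$. For $r\in\{0,2\}$, $\nabla^r\varphi_\omega$ is $L_{r+1}$-Lipschitz. (For $r=0$ this is automatic on a convex set or a torus, and is used tacitly in [PKP].) Put $\alpha_0=\varepsilon_\eta$, $\alpha_2=\lambda_\eta$, and
$$L_{01}^2=L_0^2+\frac{L_1^2}v,\qquad B_0^2=c_0^2+e_0^2+\frac{c_1^2+e_1^2}v,\qquad B_2^2=b_2^2+e_2^2+\frac{b_3^2+e_3^2}v,$$
$$\kappa=\max\Big\{\frac{B_0}{\varepsilon_\eta},\frac{B_2}{\lambda_\eta}\Big\},\qquad N_0=1+\frac{dL_{01}L_1B_{\mathcal X}}{\varepsilon_\eta},\qquad N_2=1+\frac{dL_{01}L_3\varepsilon_{\rm near}}{\lambda_\eta}.$$
The number $\kappa$ is written $B_0/h$ in [PKP]. Since $\lambda_\eta\le\lambda_1\le b_2$, we have $\kappa\ge1$.

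**Theorem 4.** *Let $K$ be acceptable. Fix $s\le s_{\max}$ spikes as in Section 2, arbitrary signs, and $\theta,\rho\in(0,1)$. Suppose that*
$$m\gtrsim s\Bigg[d\kappa^2L_{01}^2\log\frac{2sd}\rho+\sum_{r\in\{0,2\}}\Big(\frac{L_r^2}{\alpha_r^2}+\frac{L_rL_{01}}{\alpha_r}\Big)\log\frac{2d(sN_r)^d}\rho\Bigg],\tag{4}$$
*with a constant depending only on $\theta$. Then, with probability at least $1-\rho$, there is $p$ with $\|p\|_{\mathcal H}\le12\sqrt s$ such that $\eta=\Phi^*p$ is $\big((1-\theta)\varepsilon_\eta,(1-\theta)\lambda_\eta\big)$-nondegenerate.*

*In particular, (i)–(iii) hold on the neighbourhoods of Lemma 2 with*
$$C_a=(1-\theta)\lambda_\eta/2,\qquad C_b=(1-\theta)\varepsilon_\eta.$$
*If $K(x,x')\ge\frac12$ whenever $\|x-x'\|_{\rm sep}\le\varepsilon_{\rm near}$, they also hold with $U_i=\mathcal X_i^{\rm near}$.*

**Remark 5 (The sampling condition).** Theorem 7 of [PKP] assumes
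$$m\gtrsim s\Bigg[d^2\kappa^2L_{01}^2\log(sd)\log\frac{sd}\rho+\sum_{r\in\{0,2\}}\bar{\mathcal L}_r\Big(\log\frac{(sN_r)^d}\rho+\log\frac1\rho\cdot\frac{\log((sN_r)^d)}{\log(sd)}\Big)\Bigg],\tag{5}$$
where
$$\bar{\mathcal L}_r\ge\max\Big\{\frac{dL_r^2}{\alpha_r^2},\frac{\sqrt dL_rL_{01}}{\alpha_r}\Big\}\log\Big(\frac{L_0}{\varepsilon_\eta}+\frac{L_2}{\lambda_\eta}\Big).$$
We take $sd\ge2$ and $s/\rho\ge2$, so that the logarithms in (5) do not degenerate. Since $\varepsilon_\eta\le1$ and $\lambda_\eta\le\lambda_1\le L_0L_2$, the arithmetic-geometric mean inequality gives $L_0/\varepsilon_\eta+L_2/\lambda_\eta\ge2$. The spare factor $\sqrt d$ in $\bar{\mathcal L}_r$ absorbs $\log(2d)$. Thus (5) implies (4) term by term.

**Remark 6 (The printed statement).** Theorem 4 contains everything that the proof in [PKP] establishes, with better margins: that proof reaches $\varepsilon_\eta/4$ and $\lambda_\eta/4$ on its grids. It differs from the printed statement in three respects.

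- *Constants.* The printed values $C_a=\lambda_\eta$ and $C_b=\varepsilon_\eta$ must be read up to numerical factors. Appendix E shows that the first is false as it stands, and that our factor $1/2$ cannot be improved.
- *Neighbourhoods.* On $\mathcal X_i^{\rm near}$, the proof in [PKP] controls only the Hessian, which bounds $\sigma_i\eta$ from above. We obtain that control on the whole ball, together with the lower bound in (1). For a general acceptable kernel, the absolute value in (ii) then costs us a passage to $U_i$. Alternatively, one can keep the whole ball and replace $C_a$ by $\min\{C_a,C_b/r_0^2\}$, where $r_0$ is its Euclidean radius. Neither is needed in the examples of [PKP].
- *Normalization.* The printed formulas for $B_0,B_2$ lack the factors $1/v$, because the normalization of the derivatives is dropped in [PKP, (42)–(44)]. Our values are the ones used in the examples there. They are no larger than the printed ones when $v\ge1$.

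### 3.3 Sketch of proof

Let $\Psi f\in\mathbb R^n$, with $n=s(d+1)$, list the values and normalized gradients of $f$ at the spikes. We want $\Psi\eta=\mathbf u:=(\sigma,0)$. Let $\Pi f$ be the combination of the functions $K(x_i,\cdot)$ and $\partial_{1,j}K(x_i,\cdot)$ with $\Psi\Pi f=\Psi f$. If $\Psi\eta=\mathbf u$, then $\Pi\eta$ is the limit certificate, which has margins $\varepsilon_\eta$ and $\lambda_\eta$. It therefore suffices to make $\eta-\Pi\eta$ small, and this is a convex constraint.

**Approaching one target.** Given $z\in\mathbb R^n$, we choose $p_1,p_2,\dots$ in turn, each by a gradient step on the current residual $q$. The step size is $1/(R+\beta\|q\|)$, with $R=sL_{01}^2$ and $\beta$ of order $m/\sqrt s$. The potential $R\log\|q\|+\beta\|q\|$ then drops by a constant per step on average, so the final residual is exponentially small. The same step size makes the conditional second moment of every $p_k$ of order $s$. Since $\mathrm{Id}-\Pi$ annihilates the conditional mean of each term of $\Phi^*p$, only a martingale of size $\sqrt{s/m}$ remains.

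**Interpolating exactly.** We do this for the $2n$ targets $\mathbf u\pm\mathbf e_j$, using the same sample each time. The points reached contain $\mathbf u$ in their convex hull.

### 3.4 Examples

For illustration, we insert into (4) the kernel constants listed in [PKP, Table 2].

**The Fejér kernel.** With cutoff frequency $f_c$ on $\mathbb T^d$, it suffices that
$$m\gtrsim s\big(d^5\log(2sd/\rho)+d^3\log f_c\big).$$
If $\|x-x'\|_\infty\le\varepsilon_{\rm near}=0.1/(\sqrt df_c)$, then $K\ge(1-2\pi^2f_c^2\varepsilon_{\rm near}^2)^d\ge0.8$. So one may take $U_i=\mathcal X_i^{\rm near}$.

**The Gaussian kernel.** With bandwidth $w$ and the weighted Fourier features of [PKP], it suffices that
$$m\gtrsim s\big(d^3\log(2sd)+d^2\log(1/\rho)+d^{3/2}\log(1+B_{\mathcal X}/w)\big).$$
Here $K\ge e^{-1/4}$ within distance $\varepsilon_{\rm near}=w/\sqrt2$, so again one may take $U_i=\mathcal X_i^{\rm near}$. This last point also applies to the mixture model of [PKP], whose kernel is Gaussian.

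## 4. Conclusion

A number of random features linear in the sparsity yields a nondegenerate certificate without splitting the sample or inverting a random matrix. One recursion, one martingale inequality and a convex combination are enough. As with golfing, the certificate need not be the one of minimal norm, so the argument does not address exact support stability.

## References

E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67(6):906–956, 2014.

E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 57(11):7235–7254, 2011.

Y. De Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 395(1):336–354, 2012.

T. Fuchs, D. Gross, P. Jung, F. Krahmer, R. Kueng and D. Stöger. Proof methods for robust low-rank matrix recovery. arXiv:2106.04382, 2021.

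D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3):1548–1566, 2011.

G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450, 2026.

[PKP] C. Poon, N. Keriven and G. Peyré. A dual certificates analysis of compressive off-the-grid recovery. arXiv:1802.08464, 2018.

C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.*, 23(1):241–327, 2023.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15(2):262–278, 2009.

G. Tang, B. N. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. *IEEE Trans. Inform. Theory*, 59(11):7465–7490, 2013.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.

H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

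J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

## Appendix A. Proof of Lemma 2

The upper bound in (1) is Taylor's formula. The concave function $\sigma_i\eta$ attains its minimum over the ball $\mathcal X_i^{\rm near}$ on the boundary. This boundary lies in $\mathcal X^{\rm far}$ because $\Delta\ge2\varepsilon_{\rm near}$, which gives the lower bound. Conditions (ii) and (iii) follow by comparing $\frac\lambda2\|x-x_i\|^2$ with $\varepsilon$. ∎

## Appendix B. Concentration inequality

Write $\mathbb E_{k-1}$ for the expectation given $\omega_1,\dots,\omega_{k-1}$.

**Lemma 7 (Freedman's inequality; Tropp, 2011, Theorem 1.2).** *Let $X_1,\dots,X_m$ be adapted real symmetric $D\times D$ matrices with $\|X_k\|\le H$ and $\mathbb E_{k-1}\|X_k\|^2\le V$ almost surely. For $t>0$,*
$$\mathbb P\Big(\Big\|\frac1m\sum_{k=1}^m(X_k-\mathbb E_{k-1}X_k)\Big\|\ge t\Big)\le2D\exp\Big(-\frac{mt^2}{2V+4Ht/3}\Big).$$

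This is the cited theorem applied to $\pm(X_k-\mathbb E_{k-1}X_k)$. These differences have norm at most $2H$ and conditional second moment at most $V\,\mathrm{Id}$.

## Appendix C. Notations and the limit certificate

Let $D_i$ be the diagonal matrix with entries $(\partial_{1,j}\partial_{2,j}K(x_i,x_i))^{-1/2}\le v^{-1/2}$. Set $n=s(d+1)$, $R=sL_{01}^2$, $\mathbf u=(\sigma,0)\in\mathbb R^n$, and
$$\Psi f=\big((f(x_i))_i,\,(D_i\nabla f(x_i))_i\big),\qquad\gamma_\omega=\Psi\varphi_\omega\in\mathbb C^n.$$
Then $\|\gamma_\omega\|^2\le R$ and $\|\gamma_\omega\|_\infty\le L_{01}$. For $q=(\xi,\zeta)\in\mathbb R^s\times(\mathbb R^d)^s$, define the function
$$Tq=\mathbb E\operatorname{Re}\big(\overline{\gamma_\omega^\top q}\;\varphi_\omega\big)=\sum_{i=1}^s\Big(\xi_iK(x_i,\cdot)+\langle D_i\zeta_i,\nabla_1K(x_i,\cdot)\rangle\Big).$$
The matrix $\Upsilon=\Psi T$ is symmetric with unit diagonal, and $q^\top\Upsilon q=\mathbb E|\gamma_\omega^\top q|^2$. With $S_0=\mathcal X^{\rm far}$ and $S_2=\bigcup_i\mathcal X_i^{\rm near}$, we measure errors in the seminorm
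$$\|f\|_\star=\max_{r\in\{0,2\}}\ \sup_{x\in S_r}\frac{\|\nabla^rf(x)\|}{\alpha_r}.$$

The next lemma is the diagonal dominance argument of Candès and Fernandez-Granda (2014) and [PKP, Theorem 18].

**Lemma 8.** *The spectrum of $\Upsilon$ lies in $[\frac12,\frac32]$. The operator $\Pi=T\Upsilon^{-1}\Psi$ satisfies*
$$\Pi T=T,\qquad\|\Pi f\|_\star\le4\sqrt d\,\kappa\,\|\Psi f\|_\infty.\tag{6}$$
*The function $\bar\eta=T\Upsilon^{-1}\mathbf u$ satisfies $|\bar\eta|\le1-\varepsilon_\eta$ on $\mathcal X^{\rm far}$ and $-\sigma_i\nabla^2\bar\eta\succeq\lambda_\eta\mathrm{Id}$ on $\mathcal X_i^{\rm near}$.*

**Proof.** Split $\Upsilon-\mathrm{Id}$ into blocks according to values and gradients. By the first and last rows of the table, the norms $\|\cdot\|_\infty$ of the four blocks are at most
$$\begin{pmatrix}h_0&d\nu\\ \nu&\delta\end{pmatrix}.\tag{7}$$
By (2), both $h_0+d\nu$ and $\nu+\delta$ are at most $\frac12$. So $\|\Upsilon-\mathrm{Id}\|_\infty\le\frac12$, which locates the spectrum and gives $\|\Upsilon^{-1}\|_\infty\le2$.

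If $x_i$ is a spike closest to $x$ for $\|\cdot\|_{\rm sep}$, all the others are at distance at least $\Delta/2$ from $x$. The table therefore gives
$$\begin{aligned}|Tq(x)-\xi_iK(x_i,x)|&\le e_0\|\xi\|_\infty+\sqrt{d/v}\,(c_1+e_1)\|\zeta\|_\infty&&\text{if }x\in\mathcal X^{\rm far},\\ \|\nabla^2Tq(x)-\xi_i\nabla_2^2K(x_i,x)\|&\le e_2\|\xi\|_\infty+\sqrt{d/v}\,(b_3+e_3)\|\zeta\|_\infty&&\text{if }x\in\mathcal X_i^{\rm near}.\end{aligned}\tag{8}$$
In the first case $|K(x_i,x)|\le c_0$, and in the second $\|\nabla_2^2K(x_i,x)\|\le b_2$. By Cauchy–Schwarz, $\|\nabla^rTq\|\le2\sqrt dB_r\|q\|_\infty$ on $S_r$, and (6) follows.

Now take $(\xi,\zeta)=\Upsilon^{-1}\mathbf u$. By (7) and (2), the two block rows of $\Upsilon(\xi,\zeta)=(\sigma,0)$ give
$$\|\zeta\|_\infty\le\frac\nu{1-\delta}\|\xi\|_\infty,\qquad\|\xi-\sigma\|_\infty\le h_0\|\xi\|_\infty+d\nu\|\zeta\|_\infty\le\delta'\|\xi\|_\infty.$$
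Hence
$$\|\xi\|_\infty\le\frac1{1-\delta'},\qquad\sigma_i\xi_i\ge\frac{1-2\delta'}{1-\delta'}>0,\qquad\sqrt{d/v}\,\|\zeta\|_\infty\le g,\tag{9}$$
where positivity comes from $\lambda_\eta>0$. Inserting (9) into (8), and using $|K|\le c_0$ and $-\nabla_2^2K\succeq\lambda_1\mathrm{Id}$ respectively, yields the margins (3). ∎

## Appendix D. Proof of Theorem 4: a sequential construction

Consider the random convex set
$$\mathcal C=\big\{p\in\mathbb C^m\;;\;\|p\|_{\mathcal H}\le12\sqrt s,\ \ \|(\mathrm{Id}-\Pi)\Phi^*p\|_\star<\theta\big\}.$$

### D.1 Step I: Approaching one target

**Lemma 9.** *Assume (4), and fix $z\in\mathbb R^n$ with $\|z\|\le2\sqrt s$. With probability at least $1-\rho/(2n)$, some $p\in\mathcal C$ satisfies $\|z-\Psi\Phi^*p\|<n^{-1/2}$.*

**Proof.** We may assume $z\ne0$. Write $\gamma_k=\gamma_{\omega_k}$ and $\beta=m/(32\sqrt s)$. Starting from $q_0=z$, define
$$\tau_k=\frac1{R+\beta\|q_{k-1}\|},\qquad p_k=m\tau_k\,\gamma_k^\top q_{k-1},\qquad q_k=q_{k-1}-\frac1m\operatorname{Re}(\bar p_k\gamma_k).\tag{10}$$
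Then $q_m=z-\Psi\Phi^*p$. No $q_k$ vanishes, since $\|q_k-q_{k-1}\|\le\tau_kR\|q_{k-1}\|<\|q_{k-1}\|$.

The vector $m\tau_kq_{k-1}$ depends only on $\omega_1,\dots,\omega_{k-1}$ and has norm at most $m/\beta=32\sqrt s$. Consequently
$$|p_k|\le32sL_{01},\qquad\mathbb E_{k-1}|p_k|^2\le\tfrac32\cdot32^2s.\tag{11}$$
We shall exclude four events, each of probability at most $\rho/(8n)$.

**The residual.** Let $Z_k=|\gamma_k^\top q_{k-1}|^2/\|q_{k-1}\|^2\in[0,R]$. Expanding the square and using $\tau_kR\le1$,
$$\|q_k\|^2\le(1-2\tau_kZ_k+\tau_k^2RZ_k)\|q_{k-1}\|^2\le(1-\tau_kZ_k)\|q_{k-1}\|^2.$$
Therefore
$$\|q_k\|\le(1-\tau_kZ_k/2)\|q_{k-1}\|,\tag{12}$$
and, by the choice of $\tau_k$,
$$R\log\frac{\|q_k\|}{\|q_{k-1}\|}+\beta\big(\|q_k\|-\|q_{k-1}\|\big)\le-\big(R+\beta\|q_{k-1}\|\big)\frac{\tau_kZ_k}2=-\frac{Z_k}2.$$
Summing over $k$ and using $\beta\|z\|\le m/16$ gives
$$R\log\frac{\|q_m\|}{\|z\|}\le\frac m{16}-\frac12\sum_{k=1}^mZ_k.$$
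By Lemma 8, $\mathbb E_{k-1}Z_k\in[\frac12,\frac32]$, so $\mathbb E_{k-1}Z_k^2\le\frac32R$. Lemma 7 shows that $\sum_kZ_k\ge m/4$, except with probability at most $2e^{-m/(54R)}$. Since $\kappa\ge1$, the first term of (4) makes this probability at most $\rho/(8n)$, and also ensures $m\ge16R\log(2n)$. Outside the exceptional event,
$$\|q_m\|\le2\sqrt s\,e^{-m/(16R)}\le\sqrt s/n<n^{-1/2}.$$

**The norm.** By (12), we have deterministically
$$\|p\|_{\mathcal H}^2=\sum_k\big(m\tau_k\|q_{k-1}\|\big)\big(\tau_kZ_k\|q_{k-1}\|\big)\le64\sqrt s\sum_k\big(\|q_{k-1}\|-\|q_k\|\big)\le128s.$$

**The fluctuations.** Let $Y_k=\operatorname{Re}(\bar p_k\varphi_{\omega_k})$. Its conditional mean is $T(m\tau_kq_{k-1})$, which $\mathrm{Id}-\Pi$ annihilates. Hence
$$(\mathrm{Id}-\Pi)\Phi^*p=M-\Pi M,\qquad\text{where }M=\frac1m\sum_{k=1}^m(Y_k-\mathbb E_{k-1}Y_k).$$
Let $\ell(f)$ be a coordinate of $\Psi f$, a value $f(x)$, or a Hessian $\nabla^2f(x)$. Then $\|\ell(Y_k)\|\le L|p_k|$, with $L=L_{01}$, $L_0$ or $L_2$ respectively. By (11) and Lemma 7, for a numerical constant $c>0$,
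$$\mathbb P\big(\|\ell(M)\|\ge t\big)\le2d\exp\Big(-\frac{c\,m}{s\,(L^2/t^2+LL_{01}/t)}\Big).\tag{13}$$

First apply (13) to the $n$ coordinates of $\Psi M$, with $t=\theta/(8\sqrt d\kappa)\le1$. By (6) and the first term of (4), we get $\|\Pi M\|_\star<\theta/2$, except with probability at most $\rho/(8n)$.

Next let $r\in\{0,2\}$. By (11), $\nabla^rM$ is $64sL_{01}L_{r+1}$-Lipschitz. Take a net of $S_r$ of radius $\theta\alpha_r/(256sL_{01}L_{r+1})$. A subset of a Euclidean ball of radius $B$ has an $\epsilon$-net of size at most $(1+2B/\epsilon)^d$. Our net can thus be chosen with at most
$$s\big(1+512\,\theta^{-1}s(N_r-1)\big)^d\le s\,(sN_r)^{512d/\theta}$$
points. Apply (13) at each of them with $t=\theta\alpha_r/4$. By the term of index $r$ in (4), the union bound is at most $\rho/(8n)$. Outside this event, the Lipschitz bound gives $\|\nabla^rM\|\le\theta\alpha_r/2$ on all of $S_r$.

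Outside the four excluded events we have $\|M\|_\star+\|\Pi M\|_\star<\theta$, so $p\in\mathcal C$. ∎

### D.2 Step II: Interpolating exactly

Let $(\mathbf e_j)$ be the canonical basis of $\mathbb R^n$. The $2n$ targets $\mathbf u\pm\mathbf e_j$ have norm at most $2\sqrt s$. By Lemma 9 and a union bound, with probability at least $1-\rho$ there are $p^{j,\pm}\in\mathcal C$ such that each vector
$$y^{j,\pm}=\Psi\Phi^*p^{j,\pm}-\mathbf u$$
is at distance less than $n^{-1/2}$ from $\pm\mathbf e_j$.

Every unit vector has a coordinate of modulus at least $n^{-1/2}$, and so has a positive inner product with some $y^{j,\pm}$. No hyperplane can therefore separate $0$ from these points, and $0$ lies in their convex hull.

The corresponding convex combination $p$ of the $p^{j,\pm}$ belongs to $\mathcal C$, and $\eta=\Phi^*p$ satisfies $\Psi\eta=\mathbf u$. Thus $\eta(x_i)=\sigma_i$, $\nabla\eta(x_i)=0$ and $\Pi\eta=\bar\eta$. By definition of $\mathcal C$,
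$$\|\eta-\bar\eta\|_\star<\theta.\tag{14}$$
Together with Lemma 8, this shows that $\eta$ is $\big((1-\theta)\varepsilon_\eta,(1-\theta)\lambda_\eta\big)$-nondegenerate. Lemma 2 then gives (i)–(iii).

For the last assertion of the theorem, let $x$ lie on the boundary of $\mathcal X_i^{\rm near}$, so that $\frac12\le K(x_i,x)\le c_0$. By (8), (9) and (3),
$$\sigma_i\bar\eta(x)\ge\frac{1-2\delta'}{2(1-\delta')}-\Big(1-\varepsilon_\eta-\frac{c_0}{1-\delta'}\Big)\ge\varepsilon_\eta.$$
By (14), $\sigma_i\eta$ is positive on the boundary, and hence on the whole ball by concavity. The upper bound in (1) is then condition (ii) with $U_i=\mathcal X_i^{\rm near}$. ∎

## Appendix E. The factor $1/2$ in $C_a$

Take $\mathcal X=[-1,1]^2$, one positive spike at the origin, and $\varphi_\omega(x)=e^{\mathrm i\langle\omega,x\rangle}$ with $\omega$ uniform on the two canonical basis vectors. Then $K(x,x')=\frac12(\cos t_1+\cos t_2)$, where $t=x-x'$.

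Use the Euclidean norm, $\varepsilon_{\rm near}\le1$ and $\Delta=6$. The last two rows of the table are then vacuous, and $c_0<1$. So $K$ is acceptable with $\nu=\delta=\delta'=0$ and $\lambda_\eta=\frac12\cos\varepsilon_{\rm near}$.

Every $\eta=\Phi^*p$ satisfies $\operatorname{tr}\nabla^2\eta=-\eta$. Conditions (i) and (ii) force $\eta(0)=1$ and $\nabla^2\eta(0)\preceq-2C_a\mathrm{Id}$. Whatever the value of $m$, this gives
$$C_a\le\frac14=\frac{\lambda_\eta}{2\cos\varepsilon_{\rm near}}.$$
Letting $\varepsilon_{\rm near}\to0$ shows that no universal factor larger than $1/2$ is possible.
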